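\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SA}{\mathcal{S}\times\mathcal{A}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\Qe}{Q^{\mathrm{err}}}

\title{A Short Finite-Time Analysis of Simultaneous Double Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous double $Q$-learning (SDQ) is a reinforcement learning algorithm that updates two $Q$-estimators on every sample, each at the greedy action of the other. Na and Lee bounded its expected error in finite time through a hierarchy of comparison systems. This paper gives a short, self-contained proof of their bound. One elementary lemma is applied twice, first to the difference of the estimators and then to the error of one of them. Under the same assumptions, the proof also gives a stronger result: the constant error term drops from order $\alpha^{1/2}|\SA|\,d_{\min}^{-9/2}(1-\gamma)^{-11/2}$ to at most $12\,\alpha^{1/2}|\SA|^{1/2}d_{\min}^{-2}(1-\gamma)^{-2}$, and the polynomial factor in the transient term drops from $k^4$ to $k$.
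\end{abstract}

\section{Introduction}

In reinforcement learning, an agent must find a good policy from sampled transitions alone~\cite{sutton}. $Q$-learning~\cite{watkins} does so by estimating the optimal action-value function $Q^*$. Its update maximizes over noisy estimates and therefore tends to overestimate. Double $Q$-learning~\cite{hasselt} counters this with two estimators, one of which is chosen at random for each update.

Na and Lee~\cite{nalee} introduced simultaneous double $Q$-learning (SDQ), in which both estimators $Q^A_k$ and $Q^B_k$ move at every step. Their main theorem is the bound
\begin{equation}\label{eq:NL}
\max\bigl\{\E\nrm{Q^A_k-Q^*},\ \E\nrm{Q^B_k-Q^*}\bigr\}
\le \frac{120\,\alpha^{1/2}|\SA|}{d_{\min}^{9/2}(1-\gamma)^{11/2}}
+\frac{48\,\rho^{k-4}k^4|\SA|^{3/2}}{1-\gamma}.
\end{equation}
Here $\alpha$ is the step-size, $\gamma$ is the discount factor, $d_{\min}$ is the least sampling probability of a state--action pair, and $\rho=1-\alpha d_{\min}(1-\gamma)$. Their proof treats SDQ as a switching system. To bound one estimator, it uses five comparison systems, each with its own ordering argument, three subtraction systems, and a recursion for autocorrelation matrices.

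These systems are needed because the noise passes through random, state-dependent matrices. We instead pass the noise only through the diagonal part of the dynamics, which is deterministic, so that its variance can be computed one coordinate at a time. The greedy actions then enter only through two inequalities in the maximum norm. The contributions are as follows.
\begin{enumerate}
\item[(a)] We prove~\eqref{eq:NL} from these two inequalities and one lemma, with no comparison systems. The only outside fact used, beyond elementary probability, is the Bellman equation.
\item[(b)] The same proof improves both terms of~\eqref{eq:NL}. It also repairs the case $k=0$, where~\eqref{eq:NL} can fail as printed (Remark~\ref{rem:zero}).
\end{enumerate}

\section{Related works}

The analysis in~\cite{nalee}, which is the only proof of~\eqref{eq:NL} known to us, extends the switching system approach to $Q$-learning of~\cite{leehuhe,leefinal}. Recent papers in that line~\cite{leedirect,leesign} study ordinary $Q$-learning and cancel the noise against a linear system built from a fixed policy. General results for contractive stochastic approximation, such as~\cite{qu}, do not apply to SDQ as stated, because its mean update can jump when a greedy action changes.

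The ideas we combine are not new. Splitting an iterate into averaged noise and a contracting remainder goes back to Tsitsiklis~\cite{tsitsiklis} and to Jaakkola, Jordan and Singh~\cite{jaakkola}. Wainwright~\cite{wainwright} turned this splitting into scalar finite-time recursions for synchronous updates, and Qu and Wierman~\cite{qu} averaged asynchronous noise with the diagonal matrix of sampling probabilities. Our Lemma~\ref{lem:main} is proved along these lines. It is a constant step-size, finite-time counterpart of the perturbed convergence lemma of Singh et al.~\cite{singh}.

Treating the difference of the estimators first, and then using it as a perturbation, is the plan of van Hasselt's asymptotic proof for double $Q$-learning~\cite{hasselt}. The high-probability analyses of that algorithm~\cite{xiong,zhao} follow the same plan, as does~\cite{nalee}. The two one-sided estimates behind~\eqref{eq:gap} also occur in the comparison arguments of~\cite{nalee}. What this paper adds is the observation that both stages for SDQ are instances of one short estimate in expectation.

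\section{Preliminaries}

\subsection{Markov decision problem}

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a,s')$ and discount factor $\gamma\in[0,1)$. Its optimal action-value function satisfies the Bellman equation~\cite{sutton}
\begin{equation}\label{eq:bellman}
Q^*(s,a)=\sum_{s'}P(s'\mid s,a)\bigl(r(s,a,s')+\gamma V^*(s')\bigr),
\qquad V^*(s):=\max_{a}Q^*(s,a).
\end{equation}
We write $n:=|\SA|$ and regard functions on $\SA$ as vectors in $\mathbb R^n$. A state--action pair is denoted by $i$, and $e_i$ is the corresponding basis vector.

\subsection{Assumptions and definitions}

The setting is that of~\cite{nalee}. The samples $(s_k,a_k,s'_k)$, $k\ge0$, are i.i.d.\ and independent of the initial estimators. The pair $i_k:=(s_k,a_k)$ has distribution $d$, the next state is $s'_k\sim P(\cdot\mid i_k)$, and $r_{k+1}:=r(s_k,a_k,s'_k)$. Let $\F_k$ be the $\sigma$-field generated by the initial estimators and the samples with index less than $k$. The following assumptions are in force throughout.

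\begin{assumption}
Every pair $i\in\SA$ has $d(i)>0$.
\end{assumption}
\begin{assumption}
The same step-size $\alpha\in(0,1)$ is used at every iteration.
\end{assumption}
\begin{assumption}
All rewards lie in $[-1,1]$.
\end{assumption}
\begin{assumption}
All entries of $Q^A_0$ and $Q^B_0$ lie in $[-1,1]$.
\end{assumption}

\begin{definition}
Let $d_{\min}:=\min_i d(i)$, $d_{\max}:=\max_i d(i)$, $D:=\operatorname{diag}(d)$, and
\[
\rho:=1-\alpha d_{\min}(1-\gamma)\in(0,1),\qquad K:=\frac{d_{\max}}{d_{\min}(1-\gamma)}.
\]
\end{definition}
\noindent We use two immediate properties of $K$:
\begin{equation}\label{eq:K}
\alpha d_{\max}\sum_{j\ge0}\rho^j=K,\qquad \frac1{1-\gamma}\le K .
\end{equation}

\section{Simultaneous double Q-learning (SDQ)}

\subsection{Algorithm}

Let $\pi^A_k(s)$ and $\pi^B_k(s)$ be maximizers of $Q^A_k(s,\cdot)$ and $Q^B_k(s,\cdot)$, with ties broken by any fixed rule. SDQ~\cite{nalee} performs the updates
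\begin{equation}\label{eq:sdq}
\begin{aligned}
Q^A_{k+1}(i_k)&=(1-\alpha)Q^A_k(i_k)+\alpha\bigl\{r_{k+1}+\gamma Q^A_k(s'_k,\pi^B_k(s'_k))\bigr\},\\
Q^B_{k+1}(i_k)&=(1-\alpha)Q^B_k(i_k)+\alpha\bigl\{r_{k+1}+\gamma Q^B_k(s'_k,\pi^A_k(s'_k))\bigr\},
\end{aligned}
\end{equation}
and leaves all other entries unchanged. We call the expressions in braces the \emph{targets}.

\subsection{Finite-time error bounds}

\begin{theorem}\label{thm:main}
For every $k\ge0$ and $X\in\{A,B\}$,
\begin{equation}\label{eq:main}
\E\nrm{Q^X_k-Q^*}\le
\frac{12\,d_{\max}^2\,\alpha^{1/2}|\SA|^{1/2}}{d_{\min}^2(1-\gamma)^2}
+\frac{2\rho^k}{1-\gamma}+4\alpha k\rho^{k-1}.
\end{equation}
\end{theorem}
\noindent See Appendix~\ref{app:thm} for the proof. The first term comes from the sampling noise, the second from the initial error, and the third from the initial disagreement of the estimators. A termwise comparison, made in Appendix~\ref{app:cor}, recovers the theorem of Na and Lee.

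\begin{corollary}[Main theorem of~\cite{nalee}]\label{cor:NL}
The bound~\eqref{eq:NL} holds for every $k\ge1$.
\end{corollary}

\begin{remark}\label{rem:zero}
In~\cite{nalee}, the bound~\eqref{eq:NL} is stated for $k\ge0$. Its second term vanishes at $k=0$, and this one case has to be excluded. Take one state, two equally likely actions, zero rewards, $\gamma=1/2$ and $Q^A_0\equiv1$. At $k=0$ the left side is $1$, whereas the right side is $245760\,\alpha^{1/2}$, which is less than $1$ for $\alpha=10^{-12}$. Theorem~\ref{thm:main} has no such exception.
\end{remark}

\subsubsection{Comparative convergence analysis}

Table~\ref{tab} compares the two results, using $d_{\max}\le1$ to simplify ours. The assumptions and the decay rate $\rho$ are identical. We do not claim that the exponents in~\eqref{eq:main} are optimal.

\begin{table}[ht]
\centering
\caption{Expected error bounds for SDQ, with $n=|\SA|$ and $k\ge1$.}\label{tab}
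\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Analysis & Constant term & Transient term\\
\hline
Na and Lee~\cite{nalee} & $120\,\alpha^{1/2}n\,d_{\min}^{-9/2}(1-\gamma)^{-11/2}$ & $48\,n^{3/2}k^4\rho^{k-4}/(1-\gamma)$\\
Theorem~\ref{thm:main} & $12\,\alpha^{1/2}n^{1/2}d_{\min}^{-2}(1-\gamma)^{-2}$ & $6\,k\rho^{k-1}/(1-\gamma)$\\
\hline
\end{tabular}
\end{table}

\section{Framework for convergence analysis of SDQ}

\subsection{Averaging system model}

We study systems in which the sampled coordinate of $x_k\in\mathbb R^n$ moves toward a scalar $y_k$:
\begin{equation}\label{eq:sys}
x_{k+1}=x_k+\alpha\bigl(y_k-x_k(i_k)\bigr)e_{i_k}.
\end{equation}
Here $x_k$ is $\F_k$-measurable and $y_k$ is $\F_{k+1}$-measurable. Define $h_k\in\mathbb R^n$ by
\[
h_k(i):=\E[y_k\mid\F_k,\ i_k=i].
\]

\begin{lemma}\label{lem:main}
Suppose that there are a constant $M$ and random variables $c_k\ge0$ such that, for all $k$,
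\[
\nrm{x_k}\le M,\qquad |y_k|\le M,\qquad \nrm{h_k}\le\gamma\nrm{x_k}+c_k .
\]
Then, for all $k\ge0$,
\[
\E\nrm{x_k}\le M\rho^k+2MK\sqrt{\alpha n}+\alpha d_{\max}\sum_{j=0}^{k-1}\rho^{k-1-j}\,\E c_j .
\]
\end{lemma}
\noindent See Appendix~\ref{app:lemma} for the proof.

\subsection{Error systems}

Let $\Qe_k:=Q^A_k-Q^B_k$. Subtracting the two lines of~\eqref{eq:sdq}, or subtracting $Q^*(i_k)$ from the first line, gives two systems of the form~\eqref{eq:sys}:
\begin{align}
x_k&=\Qe_k, & y_k&=\gamma Q^A_k(s'_k,\pi^B_k(s'_k))-\gamma Q^B_k(s'_k,\pi^A_k(s'_k)),\label{eq:sys1}\\
x_k&=Q^A_k-Q^*, & y_k&=r_{k+1}+\gamma Q^A_k(s'_k,\pi^B_k(s'_k))-Q^*(i_k).\label{eq:sys2}
\end{align}
The next proposition, proved in Appendix~\ref{app:prop}, is all we need about the greedy actions.

\begin{proposition}\label{prop:greedy}
For every $k\ge0$ and every state $s$,
\begin{align}
\bigl|Q^A_k(s,\pi^B_k(s))-Q^B_k(s,\pi^A_k(s))\bigr|&\le\nrm{\Qe_k},\label{eq:gap}\\
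\bigl|Q^A_k(s,\pi^B_k(s))-V^*(s)\bigr|&\le\nrm{Q^A_k-Q^*}+2\nrm{\Qe_k}.\label{eq:val}
\end{align}
\end{proposition}

\section{Analysis process for convergence of SDQ}

The proof of Theorem~\ref{thm:main} has two steps. \textbf{Step 1}: By~\eqref{eq:gap}, Lemma~\ref{lem:main} applies to~\eqref{eq:sys1} with $c_k=0$, which bounds $\E\nrm{\Qe_k}$. \textbf{Step 2}: By~\eqref{eq:val}, it applies to~\eqref{eq:sys2} with $c_k=2\nrm{\Qe_k}$. Inserting the bound from Step 1 gives the theorem. The appendices contain the complete argument.

\section{Conclusion}

The finite-time bound for SDQ follows from two applications of one estimate for an averaging system. Since the noise is propagated by a fixed diagonal matrix, the switching of the greedy policies never has to be tracked, and the resulting bound is smaller than the original one. We have treated only i.i.d.\ sampling. The Markovian case and the sharp dependence on $d_{\min}$ and $1-\gamma$ are left for future work.

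\appendix

\section{Convergence of the averaging system (Proof of Lemma~\ref{lem:main})}\label{app:lemma}

The increment $g_k:=(y_k-x_k(i_k))e_{i_k}$ satisfies $\E[g_k\mid\F_k]=D(h_k-x_k)$. Let $w_k:=g_k-\E[g_k\mid\F_k]$. The entry $g_k(i)$ vanishes unless $i_k=i$, and $|g_k(i)|\le 2M$, so
\[
\E[w_k(i)^2]\le\E[g_k(i)^2]\le4M^2d(i).
\]
Now~\eqref{eq:sys} reads $x_{k+1}=(I-\alpha D)x_k+\alpha Dh_k+\alpha w_k$. Hence $x_k=u_k+z_k$, where
\begin{align*}
u_{k+1}&=(I-\alpha D)u_k+\alpha w_k, & u_0&=0,\\
z_{k+1}&=(I-\alpha D)z_k+\alpha Dh_k, & z_0&=x_0.
\end{align*}

\emph{The noise $u_k$.} Since $u_k$ is $\F_k$-measurable and $\E[w_k\mid\F_k]=0$,
\begin{align*}
\E[u_{k+1}(i)^2]&=(1-\alpha d(i))^2\,\E[u_k(i)^2]+\alpha^2\,\E[w_k(i)^2]\\
&\le(1-\alpha d(i))\,\E[u_k(i)^2]+\alpha d(i)\cdot4\alpha M^2 .
\end{align*}
By induction, $\E[u_k(i)^2]\le4\alpha M^2$ for all $k$ and $i$. Jensen's inequality then gives
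\[
\E\nrm{u_k}\le\Bigl(\sum_i\E[u_k(i)^2]\Bigr)^{1/2}\le 2M\sqrt{\alpha n}=:\sigma .
\]

\emph{The remainder $z_k$.} By the hypothesis on $h_k$, for every $i$,
\begin{align*}
|z_{k+1}(i)|&\le(1-\alpha d(i))\nrm{z_k}+\alpha d(i)\bigl(\gamma\nrm{z_k}+\gamma\nrm{u_k}+c_k\bigr)\\
&\le\rho\nrm{z_k}+\alpha d_{\max}\bigl(\gamma\nrm{u_k}+c_k\bigr).
\end{align*}
Maximize over $i$, take expectations and iterate. With~\eqref{eq:K}, this yields
\[
\E\nrm{z_k}\le M\rho^k+\gamma K\sigma+\alpha d_{\max}\sum_{j=0}^{k-1}\rho^{k-1-j}\,\E c_j .
\]
Adding $\E\nrm{u_k}\le\sigma$ proves the lemma, because $1+\gamma K\le K$ by~\eqref{eq:K}.\qed

\section{Detailed analysis of the convergence of SDQ}

\subsection{Proof of Proposition~\ref{prop:greedy} (Greedy actions)}\label{app:prop}

Write $a=\pi^A_k(s)$ and $b=\pi^B_k(s)$. Since $Q^B_k(s,a)\le Q^B_k(s,b)$ and $Q^A_k(s,b)\le Q^A_k(s,a)$,
\[
\Qe_k(s,b)\le Q^A_k(s,b)-Q^B_k(s,a)\le\Qe_k(s,a),
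\]
which gives~\eqref{eq:gap}. Next,
\[
Q^A_k(s,b)-V^*(s)=\Qe_k(s,b)+\Bigl(\max_{a'}Q^B_k(s,a')-\max_{a'}Q^*(s,a')\Bigr).
\]
The term in parentheses has absolute value at most $\nrm{Q^B_k-Q^*}\le\nrm{Q^A_k-Q^*}+\nrm{\Qe_k}$, which gives~\eqref{eq:val}.\qed

\subsection{Proof of Theorem~\ref{thm:main} (Finite-time error bound)}\label{app:thm}

The updates~\eqref{eq:sdq} are symmetric in $A$ and $B$, so we may take $X=A$.

\medskip\noindent\textbf{Step 1.} Consider the system~\eqref{eq:sys1}. By~\eqref{eq:gap}, $|y_k|\le\gamma\nrm{x_k}$, and therefore $\nrm{h_k}\le\gamma\nrm{x_k}$. The updated entry is a convex combination of $x_k(i_k)$ and $y_k$, so $\nrm{x_k}$ never increases and remains at most $2$. Lemma~\ref{lem:main} with $M=2$ and $c_k=0$ gives
\begin{equation}\label{eq:step1}
\E\nrm{\Qe_k}\le2\rho^k+4K\sqrt{\alpha n}.
\end{equation}

\noindent\textbf{Step 2.} Consider the system~\eqref{eq:sys2}, and put $H:=1/(1-\gamma)$. If $\nrm{Q^A_k}\le H$, then the target of $Q^A_k$ in~\eqref{eq:sdq} has absolute value at most $1+\gamma H=H$, and so $\nrm{Q^A_{k+1}}\le H$. By induction, both bounds hold for all $k$. Also $\nrm{Q^*}\le H$ by~\eqref{eq:bellman}. Thus $\nrm{x_k}\le2H$ and $|y_k|\le2H$. By~\eqref{eq:bellman} again,
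\[
h_k(i)=\gamma\sum_{s'}P(s'\mid i)\bigl(Q^A_k(s',\pi^B_k(s'))-V^*(s')\bigr),
\]
so~\eqref{eq:val} gives $\nrm{h_k}\le\gamma\nrm{x_k}+2\nrm{\Qe_k}$. Apply Lemma~\ref{lem:main} with $M=2H$ and $c_k=2\nrm{\Qe_k}$, and insert~\eqref{eq:step1}:
\begin{align*}
\E\nrm{Q^A_k-Q^*}
&\le2H\rho^k+4HK\sqrt{\alpha n}+\alpha d_{\max}\sum_{j=0}^{k-1}\rho^{k-1-j}\bigl(4\rho^j+8K\sqrt{\alpha n}\bigr)\\
&\le2H\rho^k+4\alpha k\rho^{k-1}+12K^2\sqrt{\alpha n}.
\end{align*}
The last line uses~\eqref{eq:K} and $d_{\max}\le1$. This is~\eqref{eq:main}.\qed

\subsection{Proof of Corollary~\ref{cor:NL} (The bound of Na and Lee)}\label{app:cor}

Since $n\ge1$ and $d_{\min},\,d_{\max},\,1-\gamma\in(0,1]$, the first term of~\eqref{eq:main} is at most the first term of~\eqref{eq:NL}. For $k\ge1$, the other two terms satisfy
\[
\frac{2\rho^k}{1-\gamma}+4\alpha k\rho^{k-1}\le\frac{6k\rho^{k-1}}{1-\gamma}\le\frac{48\,\rho^{k-4}k^4n^{3/2}}{1-\gamma},
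\]
and the right side is the second term of~\eqref{eq:NL}.\qed

\end{document}
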